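# Worst-Case Information Risk of Sieves for Spectrum Estimation and Radar Imaging at Large Dynamic Range

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Moulin, O'Sullivan, and Snyder estimate a spectrum or a scattering function from $N$ complex Gaussian samples, using a sieve with $Q$ nonnegative coefficients. Their asymptotic analysis charges each coefficient $1/2$ in total Kullback–Leibler risk. We determine how far such a bound can be made uniform. Suppose that $Q\le N$ and that the covariance lies in the sieve, between the white-noise level and $R\ge e$ times that level. Then the minimax risk per coefficient, in the worst case over kernels and sieves, lies between $\ln\ln R-3$ and $\ln\ln R+\frac32\ln(N/Q)+4$. Maximum likelihood can be far worse. For B-splines of any fixed order and large $Q$, we construct a nonuniform grid and a spectrum for which its loss is exponential in $Q$ with probability at least $2/3$, although risk $O(Q\ln N)$ is attainable. The upper bounds follow from a general inequality: for every probability density on $\mathbb C^N$, some estimator of the covariance of one circular Gaussian vector has risk at most the coding redundancy of that density plus $1+\frac12\ln N$. The estimator comes from Yau's solution of the complex Monge–Ampère equation, and no efficient algorithm is claimed. The inequality fails for real data.**

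*Index Terms*—**Sieves, Kullback–Leibler information, minimax risk, maximum likelihood, universal coding, Monge–Ampère equation, spectrum estimation, radar imaging.**

## I. Introduction

The echo of a diffuse radar target is a complex Gaussian vector whose covariance depends linearly on a nonnegative function $S$, the scattering function. A finite record of a stationary Gaussian process has the same form, with $S$ the spectral density. Moulin, O'Sullivan, and Snyder [14] estimate $S$ by maximum likelihood (ML) over a sieve

$$S(u)=\sum_{m=1}^Q a_m\psi_m(u),\qquad a_m\ge0, \tag{1.1}$$

where the elementary functions $\psi_m$ are nonnegative. They measure the error by the expected Kullback–Leibler information per sample. Their choice of resolution rests on the decomposition [14, Lemma 4]

$$\text{error}\ \sim\ \text{approximation error}+\frac{Q}{2N}. \tag{1.2}$$

The last term comes from classical chi-square asymptotics. It involves neither the grid, nor the transmitted signal, nor the strength of the target. The decomposition is applied in [14] to uniform grids, and the selection of nonuniform grids is left open. Nonuniform grids are attractive when a scene contains narrow features far above the noise. We therefore ask what remains of (1.2) when the grid is arbitrary and the dynamic range $R$ is large.

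We give two lower bounds, both in spectrum estimation. First, for suitable sieves, every estimator must pay at least $\ln\ln R-3$ per coefficient. Second, on a suitable B-spline grid, the loss of ML is exponential in $Q$. Its error per sample can tend to infinity while $Q/N$ and the mesh size tend to zero and the approximation error vanishes. These examples do not contradict the rates of [14] for a fixed function on uniform grids.

We then show that the first bound is sharp, including its constant, when $R\to\infty$ and $\ln(N/Q)=o(\ln\ln R)$. The upper bound holds for every kernel and every sieve with $Q\le N$. It also gives a nonasymptotic counterpart of (1.2) for an estimator that adapts to the best grid in a countable family.

The closest earlier results relate estimation to coding. Barron [2] and Yang and Barron [17] bound Kullback–Leibler risk by redundancy. Their estimates are mixtures of densities, which need not be Gaussian, so the bounds do not apply to an estimated covariance or image. Barron and Cover [3] obtain estimates within the model, but control the weaker Hellinger loss. Compton *et al.* [4] obtain Kullback–Leibler bounds without bounded density ratios, for mixtures of known densities observed through independent samples.

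The covariance model induced by (1.1) goes back to Anderson [1]. Finite-sample results are available for two variance components [7] and for score statistics [8]. Xing, Jana, and Maleki [16] find squared-error minimax rates in coherent imaging with random Gaussian kernels and images bounded away from zero and infinity.

Our main tool, Proposition 3, bounds the Kullback–Leibler risk of a *Gaussian* estimate by redundancy. It uses one observed vector and imposes no condition on the covariance. To our knowledge, no such inequality was available. Its proof prescribes a determinant by Yau's theorem [18] while a growth condition controls an average trace. This device is borrowed from geometry, where it was used by Gromov [9] and Demailly [6]. The joints theorem of Guth and Katz [10] and the determinant inequality of Serre [15] suggested its use here.

Section II fixes the model, and Section III states the lower bounds. Section IV converts codes into estimators. Section V applies the conversion to sieves.

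## II. Model

### A. Observations and Sieves

The observation $r\in\mathbb C^N$ has the circular Gaussian density

$$f_K(r)=\pi^{-N}(\det K)^{-1}\exp(-r^\dagger K^{-1}r).$$

Expectation under $f_K$ is written $E_K$. An intensity function $S\ge0$ on a box $\boldsymbol U\subset\mathbb R^d$ gives the covariance

$$K_S=\int_{\boldsymbol U} g(u)g(u)^\dagger S(u)\,du+N_0I_N, \tag{2.1}$$

where $g(u)\in\mathbb C^N$ collects the samples of the kernel. All such integrals are assumed finite. *Spectrum estimation* is the case $\boldsymbol U=[-\frac12,\frac12]$, $g(u)=(e^{2\pi itu})_{0\le t<N}$.

Except in Section V-C, we assume $N_0>0$ and normalize it to one. The sieve (1.1) gives

$$K(a)=I_N+\sum_{m=1}^Qa_mK_m,\qquad K_m=\int_{\boldsymbol U} gg^\dagger\psi_m\,du .$$

We assume $K_m\ne0$. The covariances of *dynamic range at most $R$* form the compact convex set

$$\boldsymbol K(R):=\{K(a)\mid a\ge0,\ K(a)\preceq RI_N\}, \tag{2.2}$$

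where $\preceq$ is the semidefinite order.

A B-spline sieve of order $L$ on an interval has $Q-L$ simple interior knots and $L$-fold end knots. Each B-spline takes values in $[0,1]$, and its integral is the length of its support divided by $L$.

### B. Measure of the Estimation Error

Write $I(f:q)=\int f\ln(f/q)$, and define

$$D(K:K'):=I(f_K:f_{K'})=\operatorname{tr}(KK'^{-1})-N-\ln\det(KK'^{-1}). \tag{2.3}$$

This is the sum of $x-1-\ln x$ over the eigenvalues $x$ of $KK'^{-1}$. An *estimator* is a measurable map $\hat K(r)$ into the positive definite matrices. Its *risk* is $E_KD(K:\hat K)$, which is $N$ times the error $d^{(N)}$ of [14]. The worst-case minimax risk is

$$\mathcal R(Q,N,R):=\sup_{g,\psi_1,\dots,\psi_Q}\ \inf_{\hat K}\ \sup_{K\in\boldsymbol K(R)}E_KD(K:\hat K). \tag{2.4}$$

## III. Lower Bounds

### A. Arbitrary Estimators

*Proposition 1:* Consider spectrum estimation with $1\le Q\le N$ and $R\ge e$. There are $Q$ elementary functions for which every estimator satisfies

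$$\sup_{K\in\boldsymbol K(R)}E_KD(K:\hat K)\ge Q(\ln\ln R-3). \tag{3.1}$$

For each $L\le Q$, there is also a sieve of $Q$ B-splines of order $L$ for which (3.1) holds with the factor $Q$ replaced by $\lfloor(Q-L)/(L+1)\rfloor$.

*Proof:* See Appendix A.

The cause is fading. A strong narrow feature occasionally returns almost no energy, and (2.3) penalizes the resulting underestimate heavily. Consequently, no bound depending only on $Q$ and $N$ can replace the last term of (1.2) uniformly.

### B. Maximum Likelihood

*Proposition 2:* For every $L\ge1$ there are constants $Q_0$ and $C$ with the following property. For $Q_0\le Q\le N$, there is a sieve of $Q$ B-splines of order $L$ on $[-\frac12,\frac12]$, with all cells of length at most $3/Q$, and a spectrum $S$ in that sieve, such that:

1. $K_S\preceq \exp(CN^3)I_N$;
2. with probability at least $2/3$, every maximizer $\hat a$ of the likelihood over $a\ge0$ satisfies

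$$D(K_S:K(\hat a))\ge 2^{\lfloor Q/(4L+4)\rfloor-11}. \tag{3.2}$$

*Proof:* See Appendix B.

Each of $n$ groups of knots offers a choice between two spectral lines. Among the $2^n$ joint choices, one is likely to predict a certain linear functional of the data with exponentially small error. ML then assigns an exponentially small variance to a direction whose true variance is large.

Take $N=Q^2$. The error per sample of ML tends to infinity, whereas Proposition 4 below gives an estimator in the same sieve with error per sample $O(N^{-1/2}\ln N)$.

## IV. From Codes to Estimators

### A. A Matrix Field with Prescribed Determinant

For a real function $\varphi$ on $\mathbb C^N$, let $H\varphi=[\partial^2\varphi/\partial\bar r_j\partial r_k]$ be its complex Hessian. Put

$$\varphi_0(r)=\ln(1+|r|^2),\qquad q_0(r)=\frac{N!}{\pi^N}\det H\varphi_0=\frac{N!}{\pi^N}(1+|r|^2)^{-N-1}.$$

Then $q_0$ is a probability density. We use two published results.

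**Yau's theorem [18].** Let $(X,\omega)$ be a compact connected Kähler manifold of dimension $N$. Let $F$ be a smooth real function with $\int e^F\omega^N=\int\omega^N$. Then there is a smooth real $v$ such that $\omega+i\partial\bar\partial v$ is positive and $(\omega+i\partial\bar\partial v)^N=e^F\omega^N$.

**Komlós's theorem [13].** A sequence bounded in $L^1$ of a probability space has a subsequence such that the arithmetic means along it, and along every further subsequence, converge almost everywhere to an integrable function.

*Lemma 1:* For every probability density $q$ on $\mathbb C^N$, there is a measurable field of matrices $P(r)\succeq0$ such that

$$\det P(r)\ge\frac{(\pi N)^N}{N!}\,q(r)\quad\text{almost everywhere}, \tag{4.1}$$

$$E_K\operatorname{tr}(KP(r))\le N\quad\text{for every }K\succ0. \tag{4.2}$$

*Proof:* Suppose first that $q=(1-\epsilon)\tilde q+\epsilon q_0$, where $0<\epsilon\le1$ and $\tilde q$ is a smooth density with compact support. Regard $\mathbb C^N$ as an affine chart of the projective space $\mathbb{CP}^N$, with the Fubini–Study form $\omega=i\partial\bar\partial\varphi_0$. The ratio $q/q_0$ extends to a smooth positive function on $\mathbb{CP}^N$. Yau's theorem with $e^F=q/q_0$ gives $\varphi=\varphi_0+v$ satisfying

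$$H\varphi\succ0,\qquad \det H\varphi=\frac{\pi^N}{N!}\,q .$$

Hence $P=NH\varphi$ satisfies (4.1) with equality.

We can write $v(r)=\tilde v(1,r)$, where $\tilde v$ is smooth and homogeneous of degree zero on $\mathbb C^{N+1}\setminus\{0\}$. Thus $v$ is bounded, as are the first and second derivatives of $\varphi$. Fix $K$ and define

$$m(s)=E_K\,\varphi(e^{s/2}r),\qquad s\in\mathbb R.$$

For each $r$, the function $\lambda\mapsto\varphi(\lambda r)$ is subharmonic on $\mathbb C$. Its mean over the circle $|\lambda|=e^{s/2}$ is therefore convex in $s$. The law of $r$ is invariant under multiplication by a phase, so $m$ is convex. Moreover, $m(s)\le s+O(1)$ as $s\to\infty$, because $v$ is bounded. It follows that $m'(0)\le1$. Gaussian integration by parts gives

$$m'(0)=\operatorname{Re}E_K\sum_k r_k\frac{\partial\varphi}{\partial r_k}=E_K\operatorname{tr}(K\,H\varphi),$$

which proves (4.2).

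For general $q$, choose densities $q^{(n)}$ of the preceding form that converge to $q$ almost everywhere. Let $P_n$ be the corresponding fields. By (4.2) with $K=I_N$, their entries are bounded in $L^1(f_{I_N}\,dr)$. By Komlós's theorem, the arithmetic means of a subsequence converge almost everywhere to a field $P\succeq0$. Fatou's lemma gives (4.2) for every $K$. Concavity and continuity of $\det^{1/N}$ on the semidefinite cone give (4.1). □

### B. The Estimator

Define

$$c_N:=\ln(N!\,e^NN^{-N})\le1+\tfrac12\ln N .$$

The quantity $I(f_K:q)$ is the redundancy of a code designed for $q$ when the data have density $f_K$.

*Proposition 3:* For every probability density $q$ on $\mathbb C^N$, there is an estimator such that

$$E_KD(K:\hat K)\le I(f_K:q)+c_N\qquad\text{for every }K\succ0. \tag{4.3}$$

Let $\boldsymbol C$ be a closed convex set of positive semidefinite matrices that contains a positive definite matrix. Then there is also an estimator with values in $\boldsymbol C$ that satisfies (4.3) for every positive definite $K\in\boldsymbol C$.

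*Proof:* We may assume $q>0$ almost everywhere, since otherwise the right side is always infinite. Set $\hat K=P^{-1}$, with $P$ from Lemma 1. By (2.3), (4.1), and the formula for $f_K$,

$$D(K:\hat K)\le\big[\operatorname{tr}(KP)-N\big]+\big[r^\dagger K^{-1}r-N\big]+\ln\frac{f_K(r)}{q(r)}+c_N .$$

The first bracket has nonpositive mean by (4.2), and the second has mean zero. This proves (4.3).

For the second assertion we use information projection, as in [5]. The function $K\mapsto D(K:\hat K)$ is strictly convex and has compact sublevel sets within the positive definite cone. It has a unique minimizer $\tilde K$ in $\boldsymbol C$, which depends continuously on $\hat K$. For positive definite $K\in\boldsymbol C$, the first-order condition gives

$$D(K:\hat K)-D(K:\tilde K)-D(\tilde K:\hat K)=\operatorname{tr}\big[(\hat K^{-1}-\tilde K^{-1})(K-\tilde K)\big]\ge0 .$$

Replacing $\hat K$ by $\tilde K$ therefore does not increase the loss. □

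Under a prior on $\boldsymbol K(R)$, the posterior mean of $K$ minimizes the posterior expectation of (2.3). Taking $q$ to be the marginal density of $r$ shows that its Bayes risk is at most $c_N$ plus the mutual information between $K$ and $r$.

### C. The Role of Complex Data

There is no analogue of (4.3) for one real observation, even with larger constants. Let $r$ be a real zero-mean Gaussian scalar whose variance is $1$ or $R$. The equal mixture has redundancy at most $\ln2$ in both cases.

Under equal prior probabilities, the posterior probability of variance $R$ is always at least $1/(1+\sqrt R)$. The Bayes estimate of the variance, which is its posterior mean, is therefore at least $\sqrt R$. When the variance is one, the Kullback–Leibler loss of this estimate is at least $\frac12(\ln\sqrt R-1)$. Every estimator thus has maximum risk at least $\frac18\ln R-\frac14$, which is unbounded.

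## V. Application to Sieves

### A. The Cost of a Coefficient

For $Q\le N$ and $R\ge e$, define

$$\Lambda(Q,R):=Q\Big[\ln\ln R+\ln\frac NQ+3\Big].$$

*Lemma 2:* Let $Q\le N$ and $R\ge e$. For every kernel and every sieve of size $Q$, there is a probability density $q$ such that $f_K\le e^{\Lambda(Q,R)}q$ for all $K\in\boldsymbol K(R)$.

*Proof:* We round the coefficients multiplicatively; compare the ratio covers of [4]. Let $b$ maximize $\prod_mb_m$ over the compact convex set

$$\Big\{a\ge0\ \Big|\ \sum_m a_mK_m\preceq(R-1)I_N\Big\}.$$

All $b_m$ are positive. The first-order condition gives $\sum_m a_m/b_m\le Q$ throughout this set.

For $a$ in the set, put

$$\eta=\frac QN,\qquad x_m=(R-1)\frac{a_m}{b_m},\qquad j_m=\left\lfloor\frac{\ln(1+x_m)}{\ln(1+\eta)}\right\rfloor .$$

Let $a_m^+=b_m[(1+\eta)^{j_m+1}-1]/(R-1)$. Then

$$a_m\le a_m^+\le(1+\eta)a_m+\frac{\eta b_m}{R-1},$$

and consequently $K(a)\preceq K(a^+)\preceq(1+\eta)K(a)$. It follows that

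$$f_{K(a)}\le(1+\eta)^Nf_{K(a^+)}\le e^Qf_{K(a^+)} .$$

Concavity of the logarithm gives $\sum_m j_m\le Q\ln R/(\eta\ln2)$. The number of possible vectors $a^+$ is therefore at most

$$\left[e\Big(1+\frac{\ln R}{\eta\ln2}\Big)\right]^Q\le\left(\frac{e^2\ln R}{\eta}\right)^Q .$$

Take $q$ to be the equal mixture of the corresponding densities $f_{K(a^+)}$. □

*Proposition 4:* Let $1\le Q\le N$ and $R\ge e$. For every kernel and every sieve of size $Q$, there is an estimator with values in $\boldsymbol K(R)$ such that

$$\sup_{K\in\boldsymbol K(R)}E_KD(K:\hat K)\le\Lambda(Q,R)+c_N. \tag{5.1}$$

Consequently,

$$\ln\ln R-3\ \le\ \frac{\mathcal R(Q,N,R)}{Q}\ \le\ \ln\ln R+\frac32\ln\frac NQ+4. \tag{5.2}$$

In particular, $\mathcal R(Q,N,R)\sim Q\ln\ln R$ whenever $R\to\infty$ and $\ln(N/Q)=o(\ln\ln R)$.

*Proof:* Lemma 2 and Proposition 3 give (5.1). Since $1+\frac12\ln Q\le Q$, we have $c_N/Q\le1+\frac12\ln(N/Q)$. This gives the upper bound in (5.2). The lower bound is Proposition 1. □

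Proposition 1 and Lemma 2 also show that the coefficient of $I(f_K:q)$ in (4.3) is optimal. It cannot be made smaller than one, whatever function of $N$ replaces $c_N$.

### B. Adaptation to the Local Resolution

We now allow the true intensity function to lie outside the sieve.

*Proposition 5:* Fix any kernel. Let $\boldsymbol K_i$ be a countable family of sets of the form (2.2), with sizes $Q_i\le N$ and dynamic ranges $R_i\ge e$. Let $\sum_ie^{-\ell_i}\le1$. There is an estimator, with values in the closure of $\{K_S\mid S\ge0\}$, such that for every $S\ge0$,

$$E_{K_S}D(K_S:\hat K)\le\inf_i\Big\{\min_{K\in\boldsymbol K_i}D(K_S:K)+\Lambda(Q_i,R_i)+\ell_i\Big\}+c_N. \tag{5.3}$$

*Proof:* Let $q_i$ be the density from Lemma 2 for $\boldsymbol K_i$. Let $q$ be the density proportional to $\sum_ie^{-\ell_i}q_i$. For $K\in\boldsymbol K_i$ we have $q\ge e^{-\ell_i-\Lambda(Q_i,R_i)}f_K$, so

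$$I(f_{K_S}:q)\le D(K_S:K)+\Lambda(Q_i,R_i)+\ell_i .$$

Apply Proposition 3. □

As in (1.2), the approximation error has coefficient one. The family may contain all grids obtained by repeatedly bisecting cells of an interval. At most $4^M$ such grids have $M$ cells, so weights $\ell=3M\ln2$ suffice. Adapting to the local resolution then adds only a constant per cell. The dynamic range need not be known either: include each grid with $R=\exp(e^k)$ for $k=0,1,\dots$, and add $2\ln(k+2)$ to its weight.

### C. Rates Without Conditions on the Kernel

For smoothness classes, Proposition 3 loses no logarithmic factor. The next statement allows unknown supports and arbitrary dynamic range, and uses none of the conditions C1)–C4) of [14].

*Corollary:* Fix any kernel and any $N_0\ge0$. Let $S_j\ge0$ be countably many functions with $K_{S_j}\succ0$, and let $\sum_je^{-\ell_j}\le1$. Let $\boldsymbol H$ be a bounded ball in the Hölder space of order $s>0$ on $\boldsymbol U$. There is an estimator such that, for every $S=S_je^h$ with $h\in\boldsymbol H$,

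$$\frac1NE_{K_S}D(K_S:\hat K)\le CN^{-2s/(2s+d)}+\frac{\ell_j}N ,$$

where $C$ depends only on $\boldsymbol H$.

*Proof:* For $0<\epsilon\le1$, the ball $\boldsymbol H$ has a uniform $\epsilon$-net of logarithmic size at most $C\epsilon^{-d/s}$ [12]. Replacing $h$ by a nearest net point changes every quadratic form of $K_S$ by a factor in $[e^{-\epsilon},e^\epsilon]$. This costs at most $N\epsilon^2$ in (2.3). Mix the resulting densities uniformly over the net, and with weights proportional to $e^{-\ell_j}$ over $j$. The redundancy is at most $N\epsilon^2+C\epsilon^{-d/s}+\ell_j$. Apply (4.3) with $\epsilon=N^{-s/(2s+d)}$. □

## VI. Conclusion

The cost $1/2$ per coefficient in [14] does not extend uniformly to nonuniform grids and strong targets. When $R\to\infty$ and $\ln(N/Q)=o(\ln\ln R)$, the optimal worst-case cost is asymptotic to $\ln\ln R$. Maximum likelihood can instead incur a loss exponential in the size of the sieve.

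Two questions remain. We do not know whether the term $\ln(N/Q)$ can be removed from (5.2). Also, Propositions 3–5 establish the existence of estimators, and we know of no efficient algorithm with the same guarantees.

## Appendix

### A. Proof of Proposition 1

Put $u_j=-\frac12+(j-\frac12)/N$ and $v_j=g(u_j)/\sqrt N$ for $1\le j\le Q$. These vectors are orthonormal. Let $\psi_j\ge0$ have integral $1/N$ and be supported within $\delta$ of $u_j$. As $\delta\to0$, we have $K_j\to v_jv_j^\dagger$ and $\gamma_\delta:=\|\sum_jK_j\|\to1$.

Let $\rho=\ln R$. Draw independent $\theta_j$ uniformly from $[0,\rho]$, and put $a_j=(e^{\theta_j}-1)/\gamma_\delta$. This defines a prior on $\boldsymbol K(R)$. The Bayes estimator is $E[K\mid r]$, so every estimator has maximum risk at least

$$E\ln\det E[K\mid r]-E\ln\det K. \tag{A.1}$$

As $\delta\to0$, the marginal density and the posterior mean converge pointwise. Both logarithms in (A.1) lie in $[0,N\rho]$. By Scheffé's lemma and bounded convergence, (A.1) converges to its value in the limiting model.

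In that model the problem splits into $Q$ independent copies of a scalar problem. One observes $x=e^\theta\xi$, where $\xi$ is a unit exponential variable independent of $\theta$. The posterior mean satisfies

$$E[e^\theta\mid x]=\frac{\int_0^\rho\exp(-xe^{-t})\,dt}{\int_0^\rho e^{-t}\exp(-xe^{-t})\,dt}\ge x(\rho-\theta)e^{-\xi}.$$

Here we bounded the denominator by $1/x$ and restricted the numerator to $t\ge\theta$. Each copy thus contributes at least

$$E\big[\ln\xi-\xi+\ln(\rho-\theta)\big]=\ln\rho-2-\gamma,$$

where $\gamma=0.577\ldots$ is Euler's constant. For small $\delta$, this proves (3.1).

For B-splines, put $n=\lfloor(Q-L)/(L+1)\rfloor$. Place $L+1$ simple knots within $\delta$ of each of $u_1,\dots,u_n$, and put the remaining knots elsewhere. Each cluster supports one B-spline. Apply the same argument to these $n$ functions, with all other coefficients zero. □

### B. Proof of Proposition 2

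Let $n=\lfloor Q/(4L+4)\rfloor$, with $Q_0$ large enough for the estimates below. The letter $B$ denotes a bound of the form $\exp(CN^2)$, where $C$ depends only on $L$ and may change between occurrences. These bounds do not depend on the small parameter $\delta$. We take $\delta=\exp(-C_0N^2)$, with $C_0$ so large that each of the finitely many types of error $O(B\delta)$ is as small as required. Put

$$w=\delta^4,\qquad\kappa=w^{n+1/2}.$$

*Step 1: The grid.* For $1\le j\le n$ and $\sigma=\pm1$, place $L+1$ equally spaced knots in

$$w\,[\,j+\sigma\delta,\ j+\sigma\delta+\delta^2\,],$$

including its endpoints. These knots support a B-spline $\psi_{j\sigma}$. The $2L+2$ knots with a given $j$ form *group $j$*.

Divide the remaining interior knots as evenly as possible between the two outer intervals, and space them equally in each. The resulting *outer cells* have lengths between $1/(4Q)$ and $3/Q$. All other cells have length at most $w$.

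*Step 2: A change of coordinates.* Put

$$z=e^{2\pi iu},\qquad\zeta=\frac{z-1}{2\pi iw},\qquad W(x)=\prod_{j=1}^n(x-j).$$

Define $p(u)\in\mathbb C^N$ by

$$p_0=\frac{\kappa W(\zeta)}\delta,\qquad p_j=\frac{\kappa W(\zeta)}{\zeta-j}\ \ (1\le j\le n),\qquad p_k=(z-1)^k\ \ (n<k<N).$$

These functions form a basis of the polynomials in $z$ of degree below $N$. Hence $p=Ag$ for an invertible matrix $A$. Replace $r$ by $y=Ar$, whose covariance is $\int(S+1)pp^\dagger du$. This changes neither the ML coefficients nor the loss.

Let $e_0,\dots,e_{N-1}$ be the coordinate vectors. We have $|\zeta|\le1/w$ everywhere. For $u=wx$ with $0\le x\le n+1$, we have $\zeta=x+O(Bw)$, and $p_k/\kappa=O(B\delta^2)$ for $k>n$. Therefore

$$p_j(u)=O(B\delta),\qquad 0\le j\le n,\ u\in\boldsymbol U, \tag{A.2}$$

$$\delta\kappa^{-1}p(wx)=W(x)e_0+O(B\delta),\qquad0\le x\le n+1, \tag{A.3}$$

$$\kappa^{-1}p(w(j+\delta s))=W'(j)(se_0+e_j)+O(B\delta),\qquad|s|\le2. \tag{A.4}$$

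Also $|p(u)|\le B$ and $1\le|W'(j)|\le B$.

*Step 3: The basis covariances.* Rescale each B-spline so that $G_m=\int\psi_mpp^\dagger du$ has trace one. This does not change the sieve. There are three cases.

1. *The support lies within group $j$.* By (A.4),
$$G_m=\int(se_0+e_j)(se_0+e_j)^\dagger\,d\nu_m(s)+O(B\delta)$$
for a positive measure $\nu_m$. For $\psi_{j\sigma}$, the main term can be taken to be $\frac12(\sigma e_0+e_j)(\sigma e_0+e_j)^\dagger$.

2. *The support contains a gap between groups, but no outer cell.* Before rescaling, $\psi_m\le1$ and $\int\psi_m(wx)\,dx\ge1/(2L)$. At least half of this mass lies at distance at least $1/(8Ln)$ from $\{1,\dots,n\}$, where $|W|\ge1/B$. By (A.3), $G_m=e_0e_0^\dagger+O(B\delta)$. Such B-splines exist because $n\ge2$ and each group has $2L+2$ knots.

3. *The support contains an outer cell.* Before rescaling, $\psi_m\le1$ and $\int\psi_m\ge1/(4QL)$. At least half of this mass lies in $|u|\ge1/(16QL)$, where $|p_{n+1}|\ge1/B$. By (A.2), $G_m=(0\oplus\Gamma_m)+O(B\delta)$, where $\Gamma_m\succeq0$ and the zero block has size $n+1$.

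The noise covariance is likewise $(0\oplus\Gamma)+O(B\delta)$, where $\Gamma$ is the Gram matrix of $(z-1)^k$, $n<k<N$. The eigenvalues of $\Gamma$ lie in $[1/B,B]$, because the change of basis between powers of $z$ and powers of $z-1$ has entries bounded by $2^N$ in both directions.

Let $K(a)$ now denote the covariance in the new coordinates. Let $K^0(a)$ be the matrix obtained by dropping all the error terms above. Choose the true $S$ to have coefficient one on each rescaled $\psi_{j\sigma}$, and zero elsewhere. Its covariance is

$$T=T^0+O(B\delta),\qquad T^0=\operatorname{diag}(n,1,\dots,1)\oplus\Gamma .$$

By (A.4), $|p|\ge\kappa$ on the support of $S$, so $\int S\le2n\kappa^{-2}$. In the original coordinates,

$$\|K_S\|\le1+2nN\kappa^{-2}\le\exp(CN^3).$$

This proves assertion 1.

*Step 4: An accidental fit.* We use a second-moment argument familiar from random number partitioning [11]. Suppose first that $y$ has covariance $T^0$. Put $\epsilon=100\cdot2^{-n}$ and

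$$X_\sigma=\frac{y_0-\sum_{j=1}^n\sigma_jy_j}{\sqrt{2n}},\qquad Z=\#\{\sigma\in\{\pm1\}^n\mid|X_\sigma|^2\le\epsilon\}.$$

Each $X_\sigma$ is a standard complex Gaussian variable, so $EZ=2^n(1-e^{-\epsilon})\to100$. Sign vectors at Hamming distance $h\ge1$ give correlation $1-h/n$. Bounding the joint density by its maximum yields

$$\frac{EZ^2}{(EZ)^2}\le\frac1{EZ}+\Big(\frac\epsilon{1-e^{-\epsilon}}\Big)^2\sum_{h=1}^n\frac{2^{-n}\binom nh}{1-(1-h/n)^2}.$$

The sum tends to $4/3$, since its denominators are at least $1/n$ and $h/n$ concentrates exponentially at $1/2$. Thus $\Pr(Z>0)\ge(EZ)^2/EZ^2>0.7$ for large $n$.

Outside an event of probability at most $1/N+1/n$, we also have

$$y^\dagger(T^0)^{-1}y\le2N,\qquad|y_j|^2\ge n^{-2}\quad(1\le j\le n). \tag{A.5}$$

By Pinsker's inequality, the laws with covariances $T$ and $T^0$ differ by $O(B\delta)$ in total variation. Under the true law, therefore, $Z>0$ and (A.5) hold together with probability at least $2/3$. Fix such a $y$, and fix $\sigma$ with $|X_\sigma|^2\le\epsilon$.

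*Step 5: The maximizer.* Write $l(K)=-\ln\det K-y^\dagger K^{-1}y$. A maximizer $\hat a$ exists, since $l(K(a))$ is continuous and tends to $-\infty$ as $|a|\to\infty$. Put $\hat K=K(\hat a)$. We claim that

$$\lambda_{\min}(T^{-1}\hat K)\le10\epsilon. \tag{A.6}$$

We may assume $\hat K\succeq2^{-n}T$, since otherwise (A.6) already holds. From $l(\hat K)\ge l(T)$ and (A.5),

$$\ln\det(T^{-1}\hat K)\le y^\dagger T^{-1}y\le3N .$$

Hence $\hat K\preceq e^{3N}2^{nN}T$. The eigenvalues of $\hat K$ thus lie in $[1/B,B]$, and $\sum_m\hat a_m\le\operatorname{tr}\hat K\le B$. In particular, $K^0(\hat a)=\hat K+O(B\delta)$.

Define a competitor $a'$ as follows. Keep the coefficients of $\hat a$ in case 3. Give $\psi_{j\sigma_j}$ the coefficient $2|y_j|^2$. Give one B-spline of case 2 the coefficient $2n\epsilon$, and set all other coefficients to zero. By (A.5), $\sum_ma'_m\le B$, and the eigenvalues of $K^0(a')$ lie in $[1/B,B]$.

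At both $\hat a$ and $a'$, replacing $K$ by $K^0$ therefore changes $l$ by $O(B\delta)$. It follows that

$$l(K^0(\hat a))\ge l(K^0(a'))-\tfrac12. \tag{A.7}$$

The two matrices in (A.7) are block diagonal and have the same second block. Under $K^0(\hat a)$, the coordinates $y_1,\dots,y_n$ are independent. Given them, $y_0$ has a mean $\sum_j\mu_jy_j$ with real $\mu_j$, and a variance $\tau>0$. The first block contributes at most

$$\sum_{j=1}^n(-\ln|y_j|^2-1)-\ln\tau$$

to the left side of (A.7).

Under $K^0(a')$, the variances of these coordinates equal the observed values $|y_j|^2$. The conditional mean of $y_0$ is $\sum_j\sigma_jy_j$, and its conditional variance is $2n\epsilon$. The first block therefore contributes at least

$$\sum_{j=1}^n(-\ln|y_j|^2-1)-\ln(2n\epsilon)-1 .$$

Thus (A.7) forces $\tau\le2e^{3/2}n\epsilon<9n\epsilon$. For $b=e_0-\sum_j\mu_je_j$, we have

$$b^\dagger K^0(\hat a)b=\tau,\qquad b^\dagger T^0b\ge n .$$

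Restoring the error terms changes these quadratic forms by factors $1+O(B\delta)$. This proves (A.6).

Finally, $T\hat K^{-1}$ has an eigenvalue $x\ge2^n/1000$. For large $n$, (2.3) gives

$$D(T:\hat K)\ge x-1-\ln x\ge x/2\ge2^{n-11}.\qquad\square$$

## References

[1] T. W. Anderson, "Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices," in *Essays in Probability and Statistics*. Chapel Hill, NC: Univ. of North Carolina Press, 1970, pp. 1–24.

[2] A. R. Barron, "Are Bayes rules consistent in information?" in *Open Problems in Communication and Computation*. New York: Springer, 1987, pp. 85–91.

[3] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[4] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," arXiv:2602.16142, 2026.

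[5] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.

[6] J.-P. Demailly, "A numerical criterion for very ample line bundles," *J. Differential Geom.*, vol. 37, pp. 323–374, 1993.

[7] L. H. Dicker and M. A. Erdogdu, "Flexible results for quadratic forms with applications to variance components estimation," arXiv:1509.04388, 2015.

[8] K. O. Ekvall and M. Bottai, "Uniform inference in linear mixed models," arXiv:2507.19633, 2025.

[9] M. Gromov, "Convex sets and Kähler manifolds," in *Advances in Differential Geometry and Topology*. World Scientific, 1990, pp. 1–38.

[10] L. Guth and N. H. Katz, "Algebraic methods in discrete analogs of the Kakeya problem," *Adv. Math.*, vol. 225, pp. 2828–2839, 2010.

[11] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, vol. 23, pp. 626–645, 1986.

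[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

[13] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Math. Acad. Sci. Hungar.*, vol. 18, pp. 217–229, 1967.

[14] P. Moulin, J. A. O'Sullivan, and D. L. Snyder, "A method of sieves for multiresolution spectrum estimation and radar imaging," *IEEE Trans. Inform. Theory*, vol. 38, pp. 801–813, 1992.

[15] D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 35, pp. 1209–1234, 2018.

[16] H. Xing, S. Jana, and A. Maleki, "Minimax analysis of estimation problems in coherent imaging," arXiv:2508.18503, 2025.

[17] Y. Yang and A. R. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, pp. 1564–1599, 1999.

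[18] S.-T. Yau, "On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation, I," *Comm. Pure Appl. Math.*, vol. 31, pp. 339–411, 1978.
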